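\documentclass[a4paper,runningheads]{llncs}
\usepackage{times,amsmath,amssymb,enumitem}
\newcommand{\DLliteR}{\textsl{DL-Lite}_{\mathcal R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\isa}{\sqsubseteq}
\newcommand{\default}{\mathrm{D}}
\newcommand{\stru}[1]{\langle #1\rangle}
\newcommand{\mi}[1]{\mathit{#1}}
\newcommand{\pre}{\mi{pre}}
\newcommand{\tr}{\mi{tr}}
\newcommand{\base}{\mi{base}}
\newcommand{\comp}{\mi{comp}}
\newcommand{\core}{\mi{core}}
\newcommand{\EndEx}{\mbox{}~\hfill$\Diamond$}
\setlist[itemize]{label=--,leftmargin=*}

\title{Listing Justified Exceptions in Exception-Safe $\DLliteR$
with Polynomial Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Listing Justified Exceptions with Polynomial Delay}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A knowledge base with defeasible axioms may admit many alternative sets of
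justified exceptions. Bozzato, Eiter and Serafini studied this semantics for
OWL RL and for $\DLliteR$, and found entailment to be co-NP-complete in both.
We ask whether the alternatives can be listed efficiently, and show that this
question separates the two languages. For exception-safe $\DLliteR$ knowledge
bases, where exceptions arise only on named individuals, we list them with
polynomial delay and in polynomial space (assuming unique names and no
reflexivity axioms). Instance checking on these knowledge bases is thus
tractable whenever there are polynomially many alternatives. The result is
sharp: unless $\mathrm{P}=\mathrm{NP}$, no output-polynomial algorithm exists
once we admit strict assertions of any fixed Boolean form that is not
expressible by Horn clauses with at most two literals.
\end{abstract}

\section{Introduction}

In the \emph{justified exceptions} approach to defeasibility in description
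logics (DLs), an axiom may be overridden for an individual if the knowledge that
remains proves it false for that individual~\cite{BES18}. Conflicts can usually
be resolved in several ways. Each way gives a set of justified exceptions, which
we call a \emph{case}, and a statement is entailed if it holds in all cases.
This form of reasoning by cases is a characteristic feature of the approach.

Bozzato, Eiter and Serafini~\cite{BES19,BES22} carried the semantics from OWL RL
to $\DLliteR$, whose simple axioms suggest simpler reasoning. However,
entailment is co-NP-complete for both languages. They observe that one case can
be built in polynomial time, while there may be exponentially many. This does
not tell us what it costs to find the other cases, or to recognize that none is
left. A modeller who wants to inspect the readings of a knowledge base needs
exactly this, as does a reasoner that examines them in turn.

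In this paper we ask: \emph{can the cases be listed at polynomial cost per case,
and for which languages?} Like the translation in~\cite{BES22}, we assume unique
names, no reflexivity axioms, and \emph{exception safety}, which confines
exceptions to named individuals. Our contributions are the following:
\begin{itemize}
\item In Section~\ref{sec:cases} we describe the cases of a $\DLliteR$
  defeasible knowledge base (DKB) by maximal consistent sets of Horn clauses
  with at most two literals.
\item In Section~\ref{sec:enum} we prove the main result: these sets, and hence
  the cases, can be listed with polynomial delay and in polynomial space. The
  whole DKB is part of the input. Strict and defeasible axioms may be mixed
  freely and may form cycles.
\item In Section~\ref{sec:complexity} we deduce that instance checking has
  polynomial cost per case, and we show that $m$ named instances of defeasible
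  axioms give $O(1.89^m)$ cases. We then prove that efficient listing is lost,
  unless $\mathrm{P}=\mathrm{NP}$, with every Boolean form of assertion beyond
  Horn clauses with two literals. One assertion $(A\sqcup B)(a)$ suffices, and
  so do ternary disjointness axioms. We also show that exception safety cannot
  simply be dropped.
\end{itemize}

\section{Preliminaries}

\noindent\textbf{The language $\DLliteR$.}
We use the syntax of~\cite{BES19}. A \emph{basic concept} $C$ is a concept name
$A$ or has the form $\exists R$ for a role name $R$. \emph{Facts} are
expressions $C(a)$ and $R(a,b)$. The axioms are the inclusions $C\isa C'$ and
$C\isa\neg C'$, the role axioms $R\isa S$, $\mathrm{Dis}(R,S)$,
$\mathrm{Inv}(R,S)$ and $\mathrm{Irr}(R)$, and the \emph{assertions}, i.e.\ facts
and negated facts. Satisfiability of a finite set of axioms is decidable in
polynomial time~\cite{ACKZ09,CGLLR07}.

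All interpretations have the same countably infinite domain $\Delta$ of standard
names. We assume unique names and identify the set $N_\K$ of individuals of a
knowledge base $\K$ with a subset of $\Delta$. A concept inclusion or
irreflexivity axiom has one \emph{instance} for each element, any other role
axiom has one for each pair of elements, and an assertion is its own only
instance. Every instance has one of the forms
\begin{equation}\label{eq:forms}
p,\qquad \neg p,\qquad p\to q,\qquad \neg(p\wedge q),\qquad p\leftrightarrow q
\end{equation}
for facts $p,q$. The second and fourth forms are \emph{negative} and the others
\emph{positive}. A fact or instance is \emph{named} if its arguments are in
$N_\K$.

The \emph{chase} of a set of axioms and named instances is the least Herbrand
model of its positive part, where a conclusion $\exists R(t)$ is read as
$R(t,f_R(t))$ with a Skolem function $f_R$. The chase maps homomorphically into
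every model. Thus the set is satisfiable iff the chase violates no negative
instance, and then the chase is a model whose named facts are exactly the
entailed ones. After adding isolated elements and renaming the Skolem terms, we
may take its domain to be $\Delta$.

\smallskip\noindent\textbf{Clauses and enumeration.}
A \emph{Horn 2-CNF} is a finite set of propositional clauses, each with at most
two literals of which at most one is positive. A \emph{prime implicate} of a
formula is a minimal non-tautological clause that it entails. Every formula is
equivalent to the conjunction of its prime implicates.

An algorithm that lists objects without repetition has \emph{polynomial delay}
if the time before the first output, between consecutive outputs, and after the
last output is polynomial in the input size. It is \emph{output-polynomial} if
its total time is polynomial in the sizes of input and output, which is a weaker
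requirement.

\section{Cases of a Knowledge Base with Justifiable Exceptions}
\label{sec:cases}

We recall the definitions of~\cite{BES19,BES22} and then reduce them to a
propositional problem. As we have fixed the interpretation of individuals, all
interpretations are congruent in the sense of those papers.

\smallskip\noindent\textbf{Syntax and semantics.}
A \emph{DKB} $\K$ is a finite set of \emph{strict} axioms $\alpha$ and
\emph{defeasible} axioms $\default(\alpha)$. A \emph{clashing assumption} is a
pair $\stru{\alpha,\mathbf e}$ with $\default(\alpha)\in\K$ that designates the
instance of $\alpha$ at the tuple $\mathbf e$. We also use the pair to stand for
that instance. A \emph{clashing set} for it is a satisfiable set of assertions
over $\Delta$ that is inconsistent with the instance.

\begin{definition}[justified model, case]
Let $\chi$ be a set of clashing assumptions. A pair $\stru{\I,\chi}$ is a
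\emph{CAS-model} of $\K$ if $\I$ satisfies the strict axioms and all instances
of defeasible axioms outside $\chi$. It is \emph{justified} if each member of
$\chi$ has a clashing set that holds in every CAS-model $\stru{\I',\chi}$. We
then call $\I$ a \emph{DKB-model} and $\chi$ a \emph{case} of $\K$. We write
$\K\models\alpha$ if all DKB-models satisfy $\alpha$.
\end{definition}

\begin{example}\label{ex:lab}
Let $\K_{lab}$ consist of $\mi{Student}(\mi{eve})$,
$\mi{Fellow}\isa\neg\exists\mi{teaches}$ and
\[
\default(\mi{Student}\isa\mi{Tutor}),\quad
\default(\mi{Tutor}\isa\exists\mi{teaches}),\quad
\default(\mi{Tutor}\isa\mi{Fellow}).
\]
There are three cases, each overriding one defeasible axiom for $\mi{eve}$. In
the first, the clashing set is
$\{\mi{Student}(\mi{eve}),\neg\mi{Tutor}(\mi{eve})\}$. Its second member is
proved by contradiction from the two other defeasible axioms. It cannot be
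reached from $\mi{Student}(\mi{eve})$ by chaining the remaining axioms and their
contrapositives. So a justification may depend on axioms that are never
applied, and an enumeration procedure has to take care of them. \EndEx
\end{example}

An instance $\neg p$ or $p\to q$ is \emph{active} in an interpretation if $p$
holds there. An instance $\neg(p\wedge q)$ is active if both facts hold, and
$p\leftrightarrow q$ if at least one does. An instance of these four forms that
is not active is satisfied.

\begin{definition}[exception safety]
Let $\K_s$ be $\K$ with all axioms made strict. $\K$ is \emph{exception safe} if
every instance of a defeasible axiom of $\K$ that is active in the chase of
$\K_s$ is named.
\end{definition}
This covers the exception-safe DKBs of~\cite[Def.~8]{BES22}, in particular all
DKBs without roles.

\smallskip\noindent\textbf{Propositional characterization.}
Let $G=\{g_1,\dots,g_m\}$ be the set of named clashing assumptions of $\K$. Its
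size is polynomial in that of $\K$. For $M\subseteq G$, let $\K[M]$ consist of
the strict axioms and the instances in $M$.

\begin{lemma}\label{lem:max}
Let $\K$ be exception safe. Its cases are the sets $G\setminus M$ where
$M\subseteq G$ is maximal such that $\K[M]$ is satisfiable. A named fact is
entailed by $\K$ iff it is entailed by $\K[M]$ for every such $M$.
\end{lemma}
\begin{proof}
For satisfiable $\K[M]$, let $\I_M$ be its chase. It is contained in the chase
of $\K_s$, so by safety it satisfies all unnamed instances of defeasible axioms.
Thus $\stru{\I_M,\chi}$ is a CAS-model whenever $\chi\supseteq G\setminus M$.

Let $\chi$ be a case and $M=G\setminus\chi$. Then $\K[M]$ is satisfiable, and no
CAS-model with $\chi$ satisfies a member of $\chi$. Applied to $\I_M$, this
gives $\chi\subseteq G$. If $\K[M\cup\{g\}]$ were satisfiable for some
$g\in\chi$, then $\I_{M\cup\{g\}}$ would contradict the same property. So $M$ is
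maximal.

Conversely, let $M$ be maximal and $\chi=G\setminus M$. Every CAS-model with
$\chi$ satisfies $\K[M]$ and so violates each $g\in\chi$. For the first four
forms in~\eqref{eq:forms}, the negation of $g$ is a conjunction of assertions,
which is the required clashing set. If $g$ is $p\leftrightarrow q$, then $\I_M$
satisfies one of the two facts, say $p$. Hence $\K[M]\models p$, and
$\{p,\neg q\}$ is the required set.

The last claim follows since every DKB-model satisfies $\K[M]$ for a maximal
$M$, and $\I_M$ is a DKB-model for every maximal $M$. \qed
\end{proof}

\begin{lemma}\label{lem:prop}
From $\K$ one can compute in polynomial time a Horn 2-CNF $H$ and clauses
$d_i=\neg u_i\vee w_i$, $1\le i\le m$, on $2m$ distinct atoms, such that for
every $M\subseteq G$, $\K[M]$ is satisfiable iff $H\cup\{d_i\mid g_i\in M\}$ is.
\end{lemma}
\begin{proof}
View the named facts over the vocabulary of $\K$ as atoms. Let $H_0$ contain all
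Horn clauses with at most two literals over them that $\K[\emptyset]$ entails.
It is computed by polynomially many satisfiability tests. The named facts of
any model of $\K[\emptyset]$ form a model of $H_0$.

Conversely, let $Y$ be the set of true atoms in a model of $H_0$, and consider
the chase of $\K[\emptyset]\cup Y$. Every chase step has at most one premise, so
each fact of the chase is derived using at most one member of $Y$. As $Y$
satisfies $H_0$, each named fact of the chase is in $Y$. A violated negative
instance would involve at most two facts. Then at most two members of $Y$ would
be inconsistent with $\K[\emptyset]$, which $H_0$ excludes. So the chase is a
model of $\K[\emptyset]$ whose set of named facts is $Y$. It follows that
$\K[M]$ is satisfiable iff $H_0\cup M$ is.

To obtain $H$, add to $H_0$ the following clauses for each $g_i$, with fresh
$u_i,w_i$:
\[
\begin{array}{c@{\quad}|@{\quad}l}
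g_i & \text{clauses}\\ \hline
p & u_i,\quad w_i\to p\\
\neg p & p\to u_i,\quad \neg w_i\\
p\to q & p\to u_i,\quad w_i\to q\\
\neg(p\wedge q) & p\to u_i,\quad w_i\to\neg q\\
p\leftrightarrow q & p\to u_i,\quad q\to u_i,\quad w_i\to p,\quad w_i\to q
\end{array}
\]
Given values for $p$ and $q$, these clauses hold when $u_i$ is true and $w_i$ is
false. They can be satisfied together with $d_i$ iff $g_i$ holds. \qed
\end{proof}

\section{Enumeration Procedure for $\DLliteR$ DKB}
\label{sec:enum}

Fix a satisfiable Horn 2-CNF $H$ and clauses $d_i=\neg u_i\vee w_i$ on distinct
atoms, and let $D=\{d_1,\dots,d_m\}$. A set $M\subseteq D$ is \emph{consistent}
if $H\cup M$ is satisfiable, and a \emph{solution} if it is a maximal consistent
set.

We use reverse search~\cite{AF96}: we arrange the solutions in a tree that can
be explored without being stored. Following Conte et al.~\cite{CGMV18}, each
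solution gets a canonical sequence, and its parent is the completion of a
suitable prefix. Two choices make this scheme work here. First, our sequences
consist of \emph{literals}, and record applications of defeasible clauses both
forwards and by contraposition. Second, the completion gives precedence to all
clauses that the sequence has \emph{not yet reached}. This protects
justifications like the one in Example~\ref{ex:lab}.

\smallskip\noindent\textbf{Traces.}
Let $V=\{w_i,\neg u_i\mid 1\le i\le m\}$, with a fixed linear order. For
$v\in V$, let $d(v)$ be the clause of $D$ that contains $v$. We extend $d$ to
sets. Put $\pre(w_i)=u_i$ and $\pre(\neg u_i)=\neg w_i$, so that $d(v)$ is
equivalent to $\pre(v)\to v$. We treat sequences as sets where convenient.

\begin{definition}[agenda, trace]
The \emph{agenda} $Q(P)$ of a sequence $P$ over $V$ is the list of all $v\in V$
with $H\cup P\models\pre(v)$. It is sorted by the length of the shortest prefix
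$T$ of $P$ with $H\cup T\models\pre(v)$, and ties are broken by the order of
$V$. A \emph{trace} is a sequence $P=v_1\cdots v_k$ of distinct literals of $V$
such that $H\cup P$ is satisfiable and $v_j\in Q(v_1\cdots v_{j-1})$ for all $j$.
\end{definition}
If $T$ is a prefix of $P$, then $Q(T)$ is an initial segment of $Q(P)$. For a
trace $P$, induction on its length shows that
\begin{equation}\label{eq:equiv}
H\cup d(P)\ \text{ is equivalent to }\ H\cup P .
\end{equation}

Let $S\subseteq V$ be such that $d(S)$ is consistent. The sequence $\tr(S)$ is
built from the empty sequence $P=\varepsilon$ by appending the first literal of
$Q(P)$ that lies in $S\setminus P$, as long as there is one. All appended
literals follow from $H\cup d(S)$, so $\tr(S)$ is a trace. For a solution $M$ we
write $\tr(M)$ for $\tr(\{v\in V\mid d(v)\in M\})$.

\smallskip\noindent\textbf{Completion.}
For a trace $P$, let $U(P)$ be the set of clauses of $D$ with no literal in
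$Q(P)$, and let
\[
\base(P)=d(P)\cup U(P).
\]
This set is consistent. Indeed, $H\cup P$ is Horn and so has a least model. That
model satisfies $d(P)$. It also satisfies each $d_i\in U(P)$, because
$w_i\notin Q(P)$ means that $u_i$ is not entailed.

\begin{definition}[completion]
The set $\comp(P)$ is obtained from $\base(P)$ by scanning the literals $v$ of
$Q(P)$ in order, and adding $d(v)$ whenever the set stays consistent.
\end{definition}
Every clause outside $\base(P)$ is tried, so $\comp(P)$ is a solution.

\begin{lemma}\label{lem:full}
Every solution $M$ satisfies $\comp(\tr(M))=M$.
\end{lemma}
\begin{proof}
Let $P=\tr(M)$. If a clause of $M$ has a literal in $Q(P)$, then that literal is
in $P$, since the construction of $P$ has stopped. Hence
$M\subseteq\base(P)\subseteq\comp(P)$, and $M$ is maximal. \qed
\end{proof}

\begin{definition}[core, parent]
The \emph{core} of a solution $M$, written $\core(M)$, is the shortest prefix of
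$\tr(M)$ whose completion is $M$. The \emph{root} is $\comp(\varepsilon)$. Any
other solution $M$ has a core of the form $Pv$ with $v\in V$, and its
\emph{parent} is $\comp(P)$.
\end{definition}

\begin{example}
For $\K_{lab}$, number the defeasible axioms from left to right and let $w_2$
precede $w_3$. We have $Q(\varepsilon)=(w_1)$, so the root is
$\base(\varepsilon)=\{d_2,d_3\}$. Next, $Q(w_1)=(w_1,w_2,w_3)$ and
$\comp(w_1)=\{d_1,d_2\}$. This solution has core $w_1$ and is a child of the
root. The solution $\{d_1,d_3\}$ has core $w_1w_3$ and is a child of
$\{d_1,d_2\}$. \EndEx
\end{example}

\smallskip\noindent\textbf{Correctness.}
We show that the parent relation is a tree, and then that the children of a
solution can be computed from it.

\begin{lemma}\label{lem:tree}
From every solution, repeatedly passing to the parent leads to the root.
\end{lemma}
\begin{proof}
For traces $P',P$, write $P'\prec P$ if $P'$ is a proper prefix of $P$, or if
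they have prefixes $Tx$ and $Ty$, respectively, where $x$ precedes $y$ in
$Q(T)$. This is a lexicographic order on the finite set of traces. It suffices
to show that $\core(M')\prec\core(M)$ when $\core(M)=Pv$ and $M'=\comp(P)$.

We have $d(P)\subseteq M'$. So whenever the construction of $\tr(M')$ has
produced a proper prefix of $P$, the next literal of $P$ is available, and the
construction takes it or an earlier literal of the agenda. If it ever takes an
earlier one, then $\core(M')\preceq\tr(M')\prec P$. Otherwise $P$ is a prefix of
$\tr(M')$. Since its completion is $M'$, we get $\core(M')\preceq P$. In both
situations $\core(M')\prec Pv$. \qed
\end{proof}

The parent may contain clauses that its child lacks, and these may change the
trace from its first step on. The next proposition is the central step: all
such changes are undone by discarding the literals that conflict, under $H$
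alone, with a single literal. For a solution $M'$ and $v\in V$, let
\[
S(M',v)=\{x\in V\mid d(x)\in M' \text{ and } H\cup\{x,v\}
\text{ is satisfiable}\}.
\]

\begin{proposition}\label{prop:recover}
Let $M$ be a solution with core $Pv$ and parent $M'$. Then $P$ is a prefix of
$\tr(S(M',v))$.
\end{proposition}
\begin{proof}
Let $S=S(M',v)$. We have $P\subseteq S$, since $d(P)\subseteq M'$ and $Pv$ is a
trace. Suppose that the claim fails. Then $P$ has a prefix $Ty$ such that the
construction of $\tr(S)$, after producing $T$, takes a literal
$x\in S\setminus T$ that precedes $y$ in $Q(T)$. Consider
\[
F=H\cup U(Pv)\cup P\cup\{x\}.
\]
We show that $F\cup\{v\}$ is both unsatisfiable and satisfiable.

\smallskip\noindent\emph{It is unsatisfiable.}
Since $Ty$ is a prefix of $\tr(M)$, every literal $z$ before $y$ in $Q(T)$ has
$z\in T$ or $d(z)\notin M$. In particular $d(x)\notin M$. These literals $z$ are
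the first ones scanned in the computation of $\comp(Pv)=M$. None of them
enlarges $\base(Pv)$: if $z\in T$ then $d(z)$ is already present, and if
$d(z)\notin M$ then it is never added. So $d(x)$ is rejected while the current
set is still $\base(Pv)$. This means that $H\cup\base(Pv)\cup\{d(x)\}$ is
unsatisfiable, and this set is entailed by $F\cup\{v\}$.

\smallskip\noindent\emph{It is satisfiable.}
First, $H\cup M'$ entails $F$. Indeed, $U(Pv)\subseteq U(P)\subseteq M'$. The
literals of $P$ follow by~\eqref{eq:equiv}, and $x$ follows because $x\in Q(T)$
and $d(x)\in M'$. Hence $F$ has a model $\sigma$.

Let $L$ be the set of literals entailed by the satisfiable set $H\cup\{v\}$. Let
$\sigma'$ make $L$ true and agree with $\sigma$ on all other atoms. Then
$\sigma'$ satisfies $v$, and a literal true under $\sigma$ stays true unless its
complement is in $L$. We check that $\sigma'$ satisfies $F$.
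\begin{itemize}
\item If a clause of $H$ has a literal whose complement is in $L$, then it has
  exactly one other literal, which is in $L$. All other clauses of $H$ stay true.
\item A clause of $U(Pv)$ has no literal whose complement is in $L$. Otherwise
  its other literal $z$ would have $\pre(z)\in L$, and so $z\in Q(Pv)$.
\item No literal of $P$ has its complement in $L$, because $Pv$ is a trace. The
  same holds for $x$, because $x\in S$.
\end{itemize}
This contradiction proves the claim. \qed
\end{proof}

\begin{theorem}\label{thm:main}
The cases of an exception-safe $\DLliteR$ DKB can be listed with polynomial
delay and in polynomial space. The same holds, given any two Horn 2-CNFs $H$ and
$D$, for the maximal subsets of $D$ that are consistent with $H$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:max} and~\ref{lem:prop}, the first problem reduces to listing
solutions. So does the second, by the table in the proof of
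Lemma~\ref{lem:prop}. If $H$ is unsatisfiable, there is nothing to list.
Otherwise, agendas, traces, completions and cores are computable by polynomially
many Horn satisfiability tests.

To find the children of a solution $M'$, go through the pairs $(v,k)$ with
$v\in V$ and $0\le k<2m$ in a fixed order. Let $P$ be the prefix of length $k$
of $\tr(S(M',v))$, if it exists. Accept $\comp(Pv)$ if
\[
Pv \text{ is a trace},\qquad \comp(P)=M',\qquad \core(\comp(Pv))=Pv .
\]
Every accepted set is a child of $M'$. By Proposition~\ref{prop:recover} every
child is accepted, and this happens only once because its core determines
$(v,k)$.

By Lemma~\ref{lem:tree}, a depth-first traversal from the root visits all
solutions. It needs no stack: on leaving a solution, we recompute from its core
both its parent and the pair $(v,k)$ after which to resume. Each move thus takes
polynomial time, and the traversal takes polynomial space. Finally, we use the
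alternating output technique~\cite{Uno03}. We keep the parity of the depth, and
output a solution on entering it if its depth is even and on leaving it if its
depth is odd. After entering a node of odd depth, we enter a child or leave the
node. After leaving a non-root node of even depth, we enter a sibling or leave
the parent. So one of any two consecutive moves produces an output. \qed
\end{proof}

\section{Complexity of Reasoning by Cases}
\label{sec:complexity}

We begin with instance checking. By Lemma~\ref{lem:max}, it takes one classical
entailment test for each case, so Theorem~\ref{thm:main} has the following
consequence.

\begin{corollary}\label{cor:ic}
For an exception-safe DKB $\K$ with $N$ cases and a named fact $\alpha$, one can
decide $\K\models\alpha$ in time $(N+1)\cdot|\K|^{O(1)}$ and polynomial space.
For $k\ge1$, one can decide whether $N\ge k$ in time $k\cdot|\K|^{O(1)}$.
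\end{corollary}
Thus, for exception-safe DKBs, the co-NP-hardness of instance checking is due
only to the number of cases. This number is always exponentially smaller than
the number $2^m$ of candidate sets of exceptions.

\begin{proposition}\label{prop:count}
An exception-safe DKB with $m$ named instances of defeasible axioms has at most
$2\cdot1.89^m$ cases.
\end{proposition}
\begin{proof}
We count solutions. For a solution $M$, let
$W=\{d_i\mid H\cup M\not\models u_i\}$. The least model of $H\cup M$ satisfies
$W$, so $W\subseteq M$.

We can identify $M$ by repeatedly asking whether $d_i\in M$, for the first
unasked $d_i$ such that $u_i$ follows from $H$ and the clauses confirmed so far.
When there is no such $d_i$, the least model of $H$ and the confirmed clauses
satisfies all unasked clauses. By maximality, $M$ then consists of the confirmed
and the unasked clauses. No clause of $W$ is ever asked about, so at most
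$2^{0.912m}\le1.89^m$ solutions have $|W|\ge0.088m$.

Now fix $W$ and let $F=H\cup W\cup\{u_i\mid d_i\notin W\}$. The set
$\{w_i\mid d_i\in M\setminus W\}$ is a maximal subset of
$\{w_i\mid d_i\notin W\}$ consistent with $F$, since a larger one would extend
$M$. As $F$ is a 2-CNF, a set of literals is consistent with it iff all its
subsets of size at most two are. So our set is a maximal independent set of a
graph that depends only on $W$ and has at most $m-|W|$ vertices. A graph on $n$
vertices has at most $3^{n/3}$ maximal independent sets~\cite{MM65}. The number
of remaining solutions is therefore at most
\[
\sum_{j<0.088m}\binom mj 3^{(m-j)/3}
\;\le\; 0.14^{-0.088m}\,(0.14+3^{1/3})^m\;\le\;1.89^m .
\]
Adding the two bounds gives the claim. \qed
\end{proof}
No such bound holds in OWL RL. There, $O(m^2)$ strict axioms with conjunctions
can count how many of $m$ defeasible assertions hold and forbid more than half,
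which gives $\binom{m}{\lfloor m/2\rfloor}\ge 2^m/(m+1)$ cases.

We turn to the limits of Theorem~\ref{thm:main}. Its proof uses the Horn
property for the consistency of $\base(P)$, and the bound of two literals in
Proposition~\ref{prop:recover}. Both are necessary in a strong sense. For a
propositional formula $\varphi(z_1,\dots,z_k)$, a \emph{$\varphi$-assertion}
states $\varphi(A_1(a),\dots,A_k(a))$ for concept names $A_i$ and an individual
$a$. A \emph{$\varphi$-inclusion} states the same of all elements. We admit
$\varphi$-inclusions only if $\varphi$ holds when all its variables are false,
so that, as in $\DLliteR$, they require nothing of isolated elements. If such a
$\varphi$ is equivalent to a Horn 2-CNF, then $\varphi$-inclusions are already
expressible in $\DLliteR$.

\begin{theorem}\label{thm:hard}
Let $\varphi$ be a fixed formula that is not equivalent to a Horn 2-CNF. Unless
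$\mathrm{P}=\mathrm{NP}$, no output-polynomial algorithm lists the cases of DKBs
extended with strict $\varphi$-assertions. The same holds for strict
$\varphi$-inclusions, if they are admitted. This is so even with no roles, one
individual, and only defeasible axioms of the form $\default(A\isa B)$. For
$\varphi=z_1\vee z_2$, one $\varphi$-assertion suffices.
\end{theorem}
\begin{proof}
Let $\psi$ be a CNF with $n\ge1$ variables and $r\ge1$ nonempty clauses. We form
$r+n$ disjoint \emph{layers}: $Y_j$ contains the literal occurrences of the
$j$-th clause, and $X_i$ contains the two truth values of the $i$-th variable.
Let $Z$ be their union, and let $E$ contain the pairs $(x,y)$ such that the
value $x$ falsifies the occurrence $y$. Then $\psi$ is satisfiable iff some
subset of $Z$ meets every layer and contains no pair from $E$.

The DKB has one individual $a$. It contains $\default(I_z\isa O_z)$ for all
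$z\in Z$, the strict axiom $B_r\isa A_0$, and the strict axioms
\[
B_{j-1}\isa I_y,\quad O_y\isa B_j\quad(y\in Y_j),\qquad
A_{i-1}\isa I_x,\quad O_x\isa A_i\quad(x\in X_i).
\]
We identify $G$ with $Z$. Below we add strict axioms so that, for all
$M\subseteq Z$,
\begin{equation}\label{eq:goal}
\K[M]\text{ is unsatisfiable}\iff
M\text{ meets every layer and contains a pair from }E .
\end{equation}

The description of the cases in Lemma~\ref{lem:max} remains valid, with the same
proof: for $\I_M$ take any model of $\K[M]$ and remove all elements other than
$a$ from all concepts. If $\psi$ is unsatisfiable, then by~\eqref{eq:goal}
$\K[M]$ is satisfiable iff $M$ misses a layer, so the cases are exactly the
$r+n$ layers. If $\psi$ is satisfiable, some case contains no layer. We could
thus decide satisfiability of $\psi$ by running an output-polynomial algorithm
for the time it is allowed for $r+n$ outputs: $\psi$ is unsatisfiable iff the
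algorithm halts having listed exactly the layers. It remains to
achieve~\eqref{eq:goal}.

\smallskip\noindent
\emph{(i) Suppose that $\varphi$ has a prime implicate
$\ell_1\vee\dots\vee\ell_s$ with $s\ge3$.}
Then we can forbid $a$ to belong to three given concepts $C_1,C_2,C_3$ at once.
Take a $\varphi$-assertion on $a$, or a $\varphi$-inclusion, over fresh concept
names, and read each $\ell_i$ as one of these names or its negation. Add
$C_1\isa\neg\ell_1$, $C_2\isa\neg\ell_2$, and $C_3\isa\neg\ell_i$ for $i\ge3$,
removing double negations. If $a$ is in all three concepts, the implicate is
falsified. Otherwise only a proper subclause has to be false, and by primality
the fresh concepts can be interpreted so that $\varphi$ holds.

Add $B_0(a)$, and forbid in this way the triple $O_x,O_y,A_n$ for each
$(x,y)\in E$. The fact $A_n(a)$ is derivable iff $M$ meets every layer, and then
$O_z(a)$ is derivable iff $z\in M$. This gives~\eqref{eq:goal}.

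\smallskip\noindent
\emph{(ii) Suppose that all prime implicates have at most two literals.}
One of them is not Horn, say $z_1\vee z_2$, so $\varphi$-inclusions are not
admitted. Add one $\varphi$-assertion on $a$ over fresh names $L_1,\dots,L_k$,
together with
\[
L_1\isa B_0,\quad L_1\isa\neg A_n,\quad L_2\isa A_0,\quad L_2\isa\neg B_r,
\quad O_x\isa I_y\ \ ((x,y)\in E).
\]
Consider the digraph on the names $A_i,B_j,I_z,O_z$ whose arcs are the strict
inclusions between them and the inclusions $I_z\isa O_z$ with $z\in M$. Every
model of $\varphi$ makes $z_1$ or $z_2$ true, and by primality either one can be
false. Hence $\K[M]$ is unsatisfiable iff there are paths both from $B_0$ to
$A_n$ and from $A_0$ to $B_r$.

The layers form a chain $Y_1,\dots,Y_r,X_1,\dots,X_n$, and the arcs
$O_x\isa I_y$ lead backwards along it. So the first path exists iff $M$ meets
every layer. Assume that it does. A path from $A_0$ to $B_r$ must use an arc
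$O_x\isa I_y$. The only arc into $O_x$ and the only arc out of $I_y$ are the
defeasible ones, so $x,y\in M$. Conversely, if $(x,y)\in E$ and $x,y\in M$, the
chain leads from $A_0$ to $O_x$ and from $I_y$ to $B_r$. This
gives~\eqref{eq:goal}. \qed
\end{proof}
In particular, the theorem applies to the axioms
$A\sqcap B\sqcap C\isa\bot$, $A\sqcap B\isa C$ and $A\isa B\sqcup C$, each on
its own.

Finally, we consider exception safety. In~\cite{BES19}, exceptions are stated to
occur only on named individuals, while~\cite{BES22} secures this by a
hypothesis. Some hypothesis is needed for our problem, even if we list only the
cases on named individuals.

\begin{proposition}\label{prop:unsafe}
Without exception safety, a DKB may have infinitely many cases, and it is
NP-hard to decide whether it has a case $\chi\subseteq G$.
\end{proposition}
\begin{proof}
Given a loopless graph, take $\default(A\isa B)$ and the strict assertions
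$A(c_i)$ and $\neg B(c_i)$ for $i=1,2,3$. For each vertex $t$ add
$\exists R_t(c_1)$, $\mathrm{Inv}(R_t,S_t)$, $\exists S_t\isa A$ and
$\exists S_t\isa\neg B$. For each edge $\{t,t'\}$ add
$\exists S_t\isa\neg\exists S_{t'}$.

Let $\chi$ make exceptions exactly on $X\subseteq\Delta$. A CAS-model with
$\chi$ exists iff $c_1,c_2,c_3\in X$ and the graph has a proper colouring with
colours from $X$. Indeed, given a model, colour $t$ by an $R_t$-successor of
$c_1$. Given a colouring, let $R_t$ contain only the pair of $c_1$ and the
colour of $t$, and interpret $A$ as $X$ and $B$ as $\emptyset$.

So $G$ is the only possible case contained in $G$, and it is a case iff the
graph is 3-colourable. If the chromatic number is $h>3$, then every
$X\supseteq\{c_1,c_2,c_3\}$ of size $h$ gives a case, because every CAS-model
uses all its elements as colours. \qed
\end{proof}

\section{Discussion and Conclusion}

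\noindent\textbf{Related works.}
The semantics and the minimality of justified exceptions come
from~\cite{BES18,BES19,BES22}. Lemma~\ref{lem:max} puts that minimality in the
form we need. If only assertions are defeasible, the cases correspond to ABox
repairs~\cite{LLRRS10}, as noted in~\cite{BES19}. Conflicts then have size at
most two, and the classical algorithm for maximal independent sets
applies~\cite{TIAS77}. Repair enumeration in databases is studied
in~\cite{LK17}. At the other extreme, take defeasible inclusions between concept
names and two assertions $A(a),\neg B(a)$. The cases are then the minimal
$s$--$t$ cuts of a digraph, which can also be listed efficiently~\cite{PS96}.
Theorem~\ref{thm:main} covers both problems and their interaction. In graph
terms, it lists the inclusion-minimal solutions of the Digraph Pair Cut problem,
which Kratsch and Wahlstr\"om~\cite{KW12} studied for cuts of bounded size. We
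know of no earlier output-polynomial algorithm for this task. Related
enumeration problems for axiom pinpointing in lightweight DLs are treated
in~\cite{PS17}.

The use of canonical orders, cores and parents is taken from Conte et
al.~\cite{CGMV18}, who build on~\cite{AF96,LLR80,TIAS77}. Their delay bounds
depend on a \emph{restricted problem}. For our consistent sets, this is to list
the maximal consistent subsets of a solution plus one clause. That problem is no
easier than the original one, since all positive unit clauses of $H$ can be made
conditional on one new defeasible atom. Proposition~\ref{prop:recover} avoids
it.

Hardness for Horn languages as such is known. Kavvadias et al.~\cite{KSS00}
proved that the maximal models of a Horn formula cannot be listed in
output-polynomial time unless $\mathrm{P}=\mathrm{NP}$. Defrain et
al.~\cite{DJM26} recently showed intractability for its maximal satisfiable
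subformulas. The purpose of Theorem~\ref{thm:hard} is to place the boundary
immediately above $\DLliteR$. Its device of a few known solutions that hide a
further one goes back to~\cite{LLR80}. Part~(ii) of its proof concerns cuts that
separate at least one of two pairs of vertices, a problem known to be hard in
digraphs for arbitrary sets of pairs~\cite{KBEGM07}. It contrasts with the
polynomial delay for maximal models of arbitrary 2-CNFs~\cite{KSS00}: a
disjunction of two atoms is harmless with defeasible facts, but not with
defeasible inclusions.

\smallskip\noindent\textbf{Summary and future directions.}
Entailment with justified exceptions has the same worst-case complexity in OWL
RL and in exception-safe $\DLliteR$. We have shown that the latter nevertheless
has a computational advantage, since its cases can be listed with polynomial
delay and in polynomial space. Unless $\mathrm{P}=\mathrm{NP}$, each of the
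Boolean extensions in Theorem~\ref{thm:hard} loses this property.

We have not optimized the degree of the delay or the base in
Proposition~\ref{prop:count}. The optimal base is at least $3^{1/3}$, as
disjoint triples of pairwise conflicting assertions show. It would also be
useful to know whether the cases with at most $k$ exceptions can be listed with
delay $f(k)\cdot|\K|^{O(1)}$, and whether the procedure extends to knowledge
bases with several contexts.

\end{document}
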